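# Soft Labels Alone Perform Full Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowledge distillation trains a student on targets supplied by a teacher. For linear students it is known to remove part of the noise of stochastic gradient descent (SGD). Existing guarantees for removing all of the noise need either a perfect teacher or an extra full-gradient term in the update. We show that neither is necessary, and that the student need not be linear. We give a form of self-distillation under which plain SGD, with batch size one, a constant step size and no momentum, converges linearly to a minimum of the original training loss, even when the labels cannot be interpolated. The targets are computed from the labels and the student's own outputs, with no access to weights or gradients. The result applies to the exact distillation gradient of any smooth network whose loss satisfies the Polyak–Łojasiewicz (PL) condition and whose Jacobian has no small nonzero singular values. For least squares, the complexity matches accelerated variance reduction up to logarithms. The Jacobian condition cannot be dropped: on an explicit PL problem with two parameters, no teacher can make SGD converge faster than $1/t^2$.

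## 1 Introduction

Knowledge distillation (KD) [4, 9] replaces the labels of a training set by soft targets produced by a teacher. The student's optimizer is left as it is. Variance reduction methods such as SVRG [12] do the opposite: they keep the labels and modify the optimizer, by storing gradients and adding them to the update.

Safaryan, Peste and Alistarh [21] connected the two. For a linear student $x$ and a teacher $\theta$ of the same form, the distillation gradient with weight $\lambda$ equals $\nabla f_i(x)-\lambda\nabla f_i(\theta)$. They showed that SGD along this direction converges to a neighborhood of the optimum that shrinks as the teacher improves, and called the effect *partial* variance reduction. To remove the neighborhood without an optimal teacher, they added the full gradient $\lambda\nabla f(\theta)$, which turns the method into SVRG. For nonlinear networks their identity fails, and they left the analysis of the exact gradient open.

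This leaves the basic question unanswered. *Can targets alone remove all the noise of SGD, for a nonlinear network, when no trained teacher is available?*

### 1.1 Contributions

We answer this question positively and identify a limit to the answer.

Our main result is a self-distillation scheme under which plain SGD converges linearly on smooth nonlinear networks (Theorem 1). It needs no convexity, interpolation, large width or pretrained teacher. Besides smoothness and the PL condition, it assumes that the nonzero singular values of the network's Jacobian are bounded away from zero.

We then show that PL alone is not enough (Theorem 2). The lower bound holds for all targets, step sizes and sample orders, including those chosen with full knowledge of the problem. This is in contrast with the idealized gradient of [21], for which an optimal teacher gives linear convergence under PL and smoothness.

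### 1.2 Results Overview

Let $n$ be the number of samples and $\kappa$ the condition number of the Gauss–Newton matrix, relative to the per-sample Jacobians. Our scheme reduces the training loss gap from $\Delta_0$ to $\varepsilon$ using, in expectation,

$$
\tilde O\Big(\chi\,(n+\sqrt{n\kappa})\Big)\log\frac{\Delta_0}{\varepsilon}\;+\;\tilde O(\chi\kappa)
$$

single-sample steps and forward passes. Here $\tilde O$ hides logarithms of $n,\kappa,\chi$ only. The number $\chi$ measures conditioning in the space of predictions, and equals $1$ for linear least squares.

The starting point is that a linear student trained on its own stored predictions obeys a conservation law, which makes its gradient noise decay geometrically. In a nonlinear network this law has an error that is quadratic in the size of the updates. With ordinary labels, the updates remain large even at the optimum.

We therefore split each generation in two. First the student learns from labels of very small weight $w$, which gives a signal of order $w$ and an error of order $w^2$. The change in its predictions is then magnified to form a new teacher. The student can fit this teacher almost exactly, so distilling from it produces very little noise.

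## 2 Related Work

The closest work is [21], discussed above. Morad, Shlezinger and Eldar [19] analyze the exact distillation gradient. They obtain linear convergence when the teacher outputs the true class probabilities and the student can represent them; with a noisy teacher, a neighborhood remains. Xie, Schmidt and Duchi [25] compare the efficiency of averaged SGD on true labels and on teacher labels. Liu et al. [16] accelerate SGD with synthesized labels, using a teacher that knows the desired parameters. In our setting nothing is known about the solution.

For linear models, dual-free SDCA [22] and MISO [17] converge linearly using a table with one entry per sample. Our Proposition 1 identifies a simple form of temporal ensembling [11, 14] with these methods, and its convergence argument is essentially that of [22]. Hu, Li and Yu [10] relate trainable per-sample offsets to ridge regression in wide networks. Arjevani [3] shows the importance of sample indices for variance reduction; our teacher uses them. For nonlinear models, Gauss–Newton subproblems can be solved by variance-reduced methods [7], but this uses Jacobians at a frozen point and a modified weight update. Neither is available to a teacher.

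We also borrow several standard ideas: outer momentum around proximal steps [15, 20], the Kaczmarz potential [23], linearization by rescaling [5], and finite-difference Jacobian products [13]. Extrapolated predictions appear in [6, 18]. To our knowledge, linear convergence of non-interpolating nonlinear networks through self-generated targets, and the obstruction in Theorem 2, are new.

## 3 Knowledge Distillation

### 3.1 Background

Let $\psi_i(x)\in\mathbb R^K$ be the output of a network with weights $x\in\mathbb R^d$ on the $i$-th input, and let $J_i(x)\in\mathbb R^{K\times d}$ be its Jacobian. The training loss is

$$
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\ell_i(\psi_i(x)),
$$

where $\ell_i$ is the loss against the true label $b_i$.

For $y=(y_1,\dots,y_n)$ with $y_i\in\mathbb R^K$, we use the norm $|y|^2=\frac1n\sum_i\|y_i\|^2$ and the corresponding inner product. Write $\Psi=(\psi_1,\dots,\psi_n)$, and let $J$ be its Jacobian, with adjoint $J^*y=\frac1n\sum_iJ_i^\top y_i$. The Gauss–Newton matrix and the residual are

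$$
G(x)=J(x)^*J(x),\qquad r(x)=\big(\nabla\ell_i(\psi_i(x))\big)_{i=1}^n,
$$

so that $\nabla f=J^*r$.

### 3.2 Distillation Gradient

At each step an index $i$ is drawn uniformly and independently. The teacher supplies a target $s$, and the student takes an SGD step on the logit-matching loss $\frac12\|\psi_i(x)-s\|^2$:

$$
x\leftarrow x-\gamma J_i(x)^\top c,\qquad c=\psi_i(x)-s. \tag{1}
$$

We call $c$ the *correction*, and call the step *idle* if $c=0$. **Update (1) is the only operation ever applied to the weights.** The teacher sees indices, labels and student outputs. The *cost* of a run is the number of steps, including idle ones, plus the number of additional single-sample forward passes.

A cross-entropy student performs the same update when given the label $\operatorname{softmax}(\psi_i(x))-c$. Section 4.2 explains when this label is a probability vector.

### 3.3 Self-distillation from Stored Predictions

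Consider first a linear model $\psi_i(x)=A_ix$ with $\ell_i(u)=\Phi(u)-\langle b_i,u\rangle$ for a convex $\Phi$. Its prediction is $\nabla\Phi(A_ix)$. This includes least squares and softmax regression.

Train on the true label at the first visit to a sample, and afterwards on the prediction made at the previous visit. That is, start from $s_i=b_i$ and update simultaneously

$$
x\leftarrow x-\gamma A_i^\top\big(\nabla\Phi(A_ix)-s_i\big),\qquad s_i\leftarrow\nabla\Phi(A_ix). \tag{2}
$$

**Proposition 1 (see Appendix B).** *Suppose each $f_i$ is $\mathcal L$-smooth and $\gamma\le 1/(3\mathcal L)$. Let $\hat x$ minimize $f(x)+\|x-x^0\|^2/(2\gamma n)$. Then (2) satisfies*

$$
\mathbb E\|x^t-\hat x\|^2\le\Big(1-\frac1{2n}\Big)^t\Big(\|x^0-\hat x\|^2+4\gamma^2\sum_i\|\nabla f_i(\hat x)\|^2\Big).
$$

Thus self-distillation computes a proximal step with no residual noise. The reason is that (2) conserves $x+\gamma\sum_iA_i^\top s_i$. In a nonlinear network the Jacobian changes between visits, so this quantity is no longer conserved. The next section overcomes this difficulty.

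## 4 Convergence Theory for Nonlinear Networks

### 4.1 Optimization Setup and Assumptions

Fix an initial point $x^0$, a radius $R_0\in(0,\infty]$ and a constant $M\ge0$. Let

$$
S=\{x:\ f(x)\le f(x^0),\ \|x-x^0\|\le R_0\}.
$$

Let $U$ be the set of points within distance $1/M$ of $S$, with $U=\mathbb R^d$ if $M=0$. Put $f^*=\inf_Uf$ and $\Delta_0=f(x^0)-f^*$, and assume $0<\Delta_0<\infty$.

**Assumption 1 (Smoothness).** Each $\nabla\ell_i$ is $L$-Lipschitz. On $U$, each $J_i$ is $M$-Lipschitz in operator norm and $\|J_i\|\le1$. On $S$, $|r|\le\rho$.

The bound $\|J_i\|\le1$ only fixes the scale of the weights. We use the step size $\gamma=1/2$, which corresponds to $1/(2\Lambda^2)$ when the bound is $\Lambda$.

**Assumption 2 (Jacobian conditioning).** For some $\kappa\ge1$ and all $x\in S$, every nonzero eigenvalue of $G(x)$ is at least $1/\kappa$.

Zero eigenvalues are allowed, so the network may have continuous symmetries.

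**Assumption 3 (PL condition).** For some $\mu>0$ and all $x\in S$,

$$
\langle\nabla f(x),G(x)^+\nabla f(x)\rangle\ge2\mu\,(f(x)-f^*),
$$

where $G^+$ is the pseudoinverse.

Since $\nabla f$ lies in the range of $G$ and $\|G\|\le1$, the usual PL inequality $\|\nabla f\|^2\ge2\mu(f-f^*)$ implies Assumption 3. The form above can hold with a much larger $\mu$. Define

$$
\chi=\frac{L+\kappa M\rho}{\mu}.
$$

Decreasing $\mu$ if necessary, we assume $\chi\ge1$.

### 4.2 Convergence Theory and Full Variance Reduction

The scheme uses the parameters

$$
\eta=\frac1{100(L+\kappa M\rho)},\qquad q=\frac n{n+2\kappa},\qquad \beta=(1-\sqrt q)^2,\qquad \delta=\frac1{20\sqrt\kappa}.
$$

Let $k$ be the least positive integer with $3k(1-\sqrt q)^{k-1}\le\delta/2$, and put

$$
\zeta=\frac{\delta}{144n^2k^3},\qquad C_1=\frac{36n^5}{\zeta^2},\qquad C_2=600k^6\kappa C_1.
$$

These last three constants affect the cost only through their logarithms. In the following subroutines, $x$ always denotes the student's current weights.

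> **Distill$(s,\tau)$.** Repeat:
> 1. With probability $1/n$, evaluate $\Psi(x)$ and stop if $|\Psi(x)-s|\le2\tau$.
> 2. Draw $i$ and let $c=\psi_i(x)-s_i$. If $\|c\|\le\tau$, idle. Otherwise step with target $s_i$, and in the *refreshing* variant also set $s_i\leftarrow s_i+c$.
>
> **Round$(u)$.**
> 1. Store $s=\Psi(x)$.
> 2. *Label pass.* Draw indices until all have appeared. At the first appearance of $i$, use the target $\psi_i(x)+u_i$. Idle on repeats.
> 3. Set $\tau=\zeta|\Psi(x)-s|$ and run the refreshing Distill$(s,\tau)$.
>
> **Fit$(z)$.** Set $u=0$. Repeat $k$ times: set $u\leftarrow\beta u+z-\Psi(x)$ and run Round$(u)$.

> **Algorithm 1: Self-distillation with an extrapolated teacher**
>
> **Input:** a tolerance $h_0>0$. For each generation $m=0,1,\dots$:
> 1. Call the current weights $\theta^m$. Record $\Psi(\theta^m)$ and $r=r(\theta^m)$. Set $h=2^{-m}h_0$ and $w=\eta h/(C_2\rho)$.
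> 2. *Learn from the labels.* Run Fit$(\Psi(\theta^m)-wr)$.
> 3. *Form the teacher.* Set $y=(\Psi(x)-\Psi(\theta^m))/w$, $\;z=\Psi(\theta^m)+\eta y$ and $\tau=\eta\max(|y|,h)/20$.
> 4. *Distill.* If $600C_2\kappa M\tau\le1$, run Fit$(z)$. Otherwise run Distill$(z,\tau)$ without refreshing.

The teacher stores $O(K)$ numbers per sample. The symbol $\theta^m$ is only a name, and no copy of the weights is kept.

**Theorem 1 (see Appendix C).** *Let Assumptions 1–3 hold, with $h_0\le\sqrt{\mu\Delta_0}$ and $R_0\ge70\sqrt{\kappa\chi\Delta_0/\mu}$. Then, almost surely, every generation of Algorithm 1 terminates, all corrections have norm at most $1/M$, and*

$$
f(\theta^m)-f^*\le\Big(1-\frac1{100\chi}\Big)^m\Delta_0\qquad\text{for all }m. \tag{3}
$$

*For $0<\varepsilon\le\Delta_0/2$, the expected cost of reaching $f(\theta^m)-f^*\le\varepsilon$ is*

$$
O\Big(\chi\,(n+\sqrt{n\kappa})\log^2(2n\kappa)\,\log\frac{\Delta_0}\varepsilon+\chi\kappa\log(2n\kappa\chi)\Big). \tag{4}
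$$

*The last term is absent if $M=0$.*

*Proof overview.* The argument has three parts.

*Part 1 (Removing the noise).* Within a Round, an energy of the differences between current and stored predictions decreases at every non-idle step. The threshold $\tau$ turns this into a deterministic bound on the length of the student's path. That bound controls the error in the conservation law. Consequently, a Round performs a ridge regression step, up to a small relative error and a quadratic error.

*Part 2 (Momentum in the labels).* The displacement of a Round is nearly linear in $u$. Momentum on $u$ therefore acts as momentum on the weights, and Fit solves a linearized least-squares problem at an accelerated rate.

*Part 3 (Extrapolation).* Step 2 moves the student by about $wp$, where $p=-G^+\nabla f$ is the Gauss–Newton direction. After division by $w$, the quadratic error is negligible. The teacher $z$ is thus close to the outputs of the network $\theta^m+\eta p$. Step 4 brings the student close enough to these outputs to contract the loss gap.

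We now discuss the result.

• **Structure of the rate.** Bound (3) has no neighborhood term. For linear least squares, $M=0$ and $L=\mu=\chi=1$. Up to logarithms, (4) is then the complexity of Katyusha [1], which is optimal for smooth strongly convex finite sums [24]. For a twice continuously differentiable network with squared loss, $\|\nabla^2f-G\|\le M\rho$. If $G$ is nonsingular and $\kappa M\rho\le1/4$, one can therefore take $\chi\le2$ near a minimizer. Larger values of $\kappa M\rho$ are allowed and only slow the rate.

• **Choice of distillation weight.** For the squared loss, the target in step 2 is $(1-w)\Psi(\theta^m)+wb$. This is the usual soft label with $\lambda=1-w$, so the scheme sends $\lambda$ to $1$ geometrically. Extrapolation keeps the progress from vanishing with $1-\lambda$.

• **Cross-entropy students.** Take $\psi_i$ to be the centered logits and $\ell_i$ the cross-entropy. Then the coordinates of every correction sum to zero. The label $\operatorname{softmax}(\psi_i(x))-c$ is a probability vector whenever all predicted probabilities are at least $1/M$. If the logits are bounded on $U$, this can be ensured by increasing $M$.

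### 4.3 Consequences

The assumptions hold near any regular local minimum.

**Corollary 1.** *Let $x^*$ be a local minimizer of $f$, and let each $\nabla\ell_i$ be Lipschitz. Suppose that near $x^*$ the Jacobian $J$ is Lipschitz and has constant rank, and the PL inequality holds relative to $f(x^*)$. Then, with suitable parameters, Algorithm 1 converges linearly to the value $f(x^*)$ from every sufficiently close initial point.*

*Proof.* Choose a closed ball of radius $3R_0$ around $x^*$ on which the hypotheses hold and $f\ge f(x^*)$, after rescaling so that $\|J_i\|\le1$ there. Constant rank and compactness give Assumption 2. Take $M\ge1/R_0$. For $x^0$ close enough to $x^*$, the set $U$ lies in this ball, $f^*=f(x^*)$, and $\Delta_0$ is small enough for Theorem 1. ∎

With feature distillation, the rank condition is easy to check. Take a fully connected network with smooth activations, let $\psi_i$ list the pre-activations of all layers, and let $\ell_i$ depend only on the last layer. Suppose that the inputs to each layer span their space over the training set. Then $Jv=0$ forces the first layer's block of $v$ to vanish, then the second's, and so on. Hence $J$ is injective, and it remains so nearby.

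The theorem also applies to finite sums with no network structure.

**Corollary 2.** *Let $f=\frac1n\sum_if_i$ satisfy the usual PL inequality, with each $\nabla f_i$ Lipschitz. Suppose that $\{f\le f(x^0)\}$ is compact and that $\nabla f_1(x),\dots,\nabla f_n(x)$ span $\mathbb R^d$ at each of its points. Then there is a rule that chooses real step sizes $\gamma_t$ from function values such that*

$$
x^{t+1}=x^t-\gamma_t\nabla f_{i_t}(x^t)
$$

*reaches accuracy $\varepsilon$ at expected cost $O(\log(1/\varepsilon))$.*

*Proof.* Take $\psi_i=f_i$, $\ell_i(u)=u$ and $R_0=\infty$. After rescaling and choosing $M$ large enough, the assumptions follow from compactness and PL. Update (1) is an SGD step of size $\gamma c$. ∎

Step sizes computed from per-sample target values were studied in [8]. Corollary 2 shows that, when negative steps are allowed, rules based on function values can give a linear rate without interpolation.

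## 5 A Lower Bound for All Teachers

We now show that Assumption 2 cannot be removed. Let $x=(u,z)\in\mathbb R^2$ and $B=z+u^2/2$. Consider two samples with

$$
\psi_\pm(x)=\pm ue^{-z}-\tfrac18e^{-B^2},\qquad \ell_\pm(v)=\tfrac12(v+1)^2,\qquad x^0=(0,\tfrac12). \tag{5}
$$

**Theorem 2 (see Appendix D).** *For problem (5), the set $\{f\le f(x^0)\}$ is compact, and $f$ satisfies the usual PL inequality on it. In particular, Assumptions 1 and 3 hold after rescaling. Nevertheless, every sequence*

$$
x^{t+1}=x^t-c_t\nabla\psi_{i_t}(x^t),\qquad c_t\in\mathbb R,\quad i_t\in\{+,-\},
$$

*satisfies*

$$
f(x^t)-\min f\ge\frac1{11(t+2)^2}\qquad\text{for all }t\ge0.
$$

The obstruction is geometric. The minimizer lies on the parabola $B=0$. Both per-sample gradients are almost tangent to the level curves of $B$, with a normal component of order $B$. Since $B$ is convex, a long straight step increases it, and the best possible step decreases it by only $O(B^2)$.

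The exponent $2$ is the one attained, up to logarithms, by shuffled SGD under PL in the setting of [2]. A teacher can reproduce shuffling by idling on repeated indices.

## 6 Discussion and Future Work

The partial nature of variance reduction in [21] comes from the way the targets are chosen. When the Jacobian is well conditioned, suitable targets give full variance reduction, and also acceleration, without any change to the optimizer. When the Jacobian degenerates at the optimum, there are problems on which no targets give a linear rate.

Two questions remain. Our extrapolation factor $\eta/w$ grows geometrically, and we do not know the best rate for nonlinear networks when this factor is bounded. We also do not know exactly which degenerate minima permit linear convergence.

# Appendix

## A Basic Facts and Inequalities

Here and in Appendix C, fix $\theta\in S$. The symbols $J$, $J_i$ and $G$ without an argument denote values at $\theta$. Put

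$$
\nu=2/n,\qquad P=(G+\nu I)^{-1},\qquad J^+=G^+J^*.
$$

• The singular value decomposition gives

$$
\|J\|\le1,\qquad \|J^+\|\le\sqrt\kappa,\qquad \|\nu P\|\le1,\qquad \|PJ^*\|\le\frac1{2\sqrt\nu}\le\frac{\sqrt n}2. \tag{6}
$$

Also $GJ^+=J^*$, and $JJ^+$ is the orthogonal projector onto the range of $J$.

• If $x$ and $x'$ are within distance $R\le1/M$ of $\theta$, integration along the segment gives $|\Psi(x')-\Psi(x)|\le\|x'-x\|$ and

$$
|\Psi(x')-\Psi(x)-J(x'-x)|\le MR\,\|x'-x\|, \tag{7}
$$

$$
\|\psi_i(x')-\psi_i(x)-J_i(x)(x'-x)\|\le\tfrac M2\|x'-x\|^2. \tag{8}
$$

• In Distill$(s,\tau)$, let $e=\Psi(x)-s$. Call an iteration *far* if $|e|>2\tau$ at its start. In a far iteration,

$$
\mathbb E_i\big[\|e_i\|^2\mathbf 1\{\|e_i\|>\tau\}\big]\ge|e|^2-\tau^2\ge\tfrac34|e|^2. \tag{9}
$$

Suppose that a nonnegative potential starts at $Y_0$, never increases, and drops by at least $b$ in conditional expectation in each far iteration. Then the expected number of far iterations is at most $Y_0/b$. Every other iteration stops with probability $1/n$, so their expected number is at most $n$. Each iteration has expected cost at most $2$. Hence

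$$
\mathbb E[\text{cost of Distill}]\le2\,(n+Y_0/b). \tag{10}
$$

## B Proofs for Section 3

**Proof of Proposition 1.** Put $g_i=A_i^\top(s_i-b_i)$, which is initially zero. Update (2) reads $x\leftarrow x-\gamma(\nabla f_i(x)-g_i)$ and $g_i\leftarrow\nabla f_i(x)$. Thus $x=x^0-\gamma\sum_ig_i$ at all times. Optimality gives $\hat x=x^0-\gamma\sum_i\nabla f_i(\hat x)$.

Let $e=x-\hat x$, $h_i=g_i-\nabla f_i(\hat x)$ and $a_i=\nabla f_i(x)-\nabla f_i(\hat x)$. Then $e=-\gamma n\,\mathbb E_ih_i$. Convexity and smoothness give $\langle e,a_i\rangle\ge\|a_i\|^2/\mathcal L$. For $V=\|e\|^2+4\gamma^2\sum_i\|h_i\|^2$, one step yields

$$
\begin{aligned}
\mathbb E_iV^+-V&=-2\gamma\,\mathbb E_i\langle e,a_i\rangle-\tfrac2n\|e\|^2+\gamma^2\,\mathbb E_i\|a_i-h_i\|^2+4\gamma^2\,\mathbb E_i\big(\|a_i\|^2-\|h_i\|^2\big)\\
&\le-\tfrac2n\|e\|^2-2\gamma^2\,\mathbb E_i\|h_i\|^2+\big(6\gamma^2-\tfrac{2\gamma}{\mathcal L}\big)\mathbb E_i\|a_i\|^2\;\le\;-\frac V{2n}.
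\end{aligned}
$$

Iterating proves the claim. ∎

## C Proofs for Section 4

### C.1 Two Lemmas

**Lemma 1.** *Suppose that Round$(u)$ starts within distance $a$ of $\theta$, with $|u|\le a$ and $C_1Ma\le1$. Then its displacement $D$ satisfies*

$$
\|D-PJ^*u\|\le2n^2\zeta\,\|PJ^*u\|+C_1Ma^2.
$$

*Its corrections have norm at most $1/M$, and its expected cost is $O(n\log(2n/\zeta))$.*

*Proof.* Put $R=3n^2a/\zeta$. The hypothesis gives $MR\le\zeta/(12n)$.

*The label pass.* Its corrections have total norm $\sum_i\|u_i\|\le na$. A step from a point of $U$ has length at most half the norm of its correction. So the iterates stay within $a+na/2\le R$ of $\theta$. Let $E$ be the value of $|\Psi(x)-s|$ after the pass. Then $E\le na/2$ and $\tau=\zeta E$.

*The energy.* Let $Q=I+JJ^*/\nu$, so that $I\preceq Q\preceq2nI$. For $e=\Psi(x)-s$, define $\mathcal E(e)=\langle e,Q^{-1}e\rangle$. We prove by induction that every non-idle step of Distill ends within $R$ of $\theta$ and satisfies

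$$
\mathcal E^+\le\mathcal E-\frac{\|c\|^2}{4n}. \tag{11}
$$

Assume this for the earlier steps. Then $\mathcal E\le E^2$, and the earlier corrections of Distill satisfy $\sum\|c\|^2\le4nE^2$. Each of them exceeds $\zeta E$ in norm, so

$$
\sum\|c\|\le4nE/\zeta\le2n^2a/\zeta.
$$

The current correction satisfies $\|c\|\le\sqrt n\,|e|\le\sqrt2\,nE\le n^2a$. Including the label pass and the current step, the corrections therefore have total norm at most $4n^2a/\zeta$. The path has length at most $2n^2a/\zeta$, so the new iterate is within $R$ of $\theta$.

Let $\hat c$ have $c$ in block $i$ and zeros elsewhere. Then $\frac12J_i^\top c=J^*\hat c/\nu$. The step sets $x^+=x-\frac12J_i(x)^\top c$ and $s^+=s+\hat c$. By (7) and $\|J_i(x)-J_i\|\le MR$,

$$
e^+=e-Q\hat c+\omega,\qquad |\omega|\le MR\,\|c\|.
$$

Since $c=e_i$,

$$
\mathcal E(e-Q\hat c)=\mathcal E(e)-\frac{\|c\|^2}n+\frac{\|J_i^\top c\|^2}{2n}\le\mathcal E(e)-\frac{\|c\|^2}{2n}.
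$$

The function $\sqrt{\mathcal E}$ is a norm bounded by $|\cdot|$, and $E<\|c\|/\zeta$. Adding $\omega$ thus raises the energy by at most

$$
2E\,MR\|c\|+M^2R^2\|c\|^2\le\frac{3MR}\zeta\|c\|^2\le\frac{\|c\|^2}{4n}.
$$

This proves (11). It also shows that all corrections have norm at most $n^2a\le R\le1/M$.

*Cost.* Storing $s$ and performing the label pass cost $O(n\log2n)$ in expectation. If $E=0$, no iteration of Distill is far. Otherwise take $Y=\log(1+\mathcal E/\tau^2)$, which starts at no more than $\log(1+\zeta^{-2})$. In a far iteration, $\mathcal E+\tau^2\le\frac54|e|^2$. By (9) and (11), the expected drop of $Y$ is at least

$$
\frac{\mathbb E_i(\mathcal E-\mathcal E^+)}{\mathcal E+\tau^2}\ge\frac3{20n}.
$$

Now apply (10).

*Displacement.* Let $s^0$ be the outputs stored at the start of the Round, and let $s$ and $e$ denote final values. The corrections of Distill on sample $i$ sum to $s_i-s_i^0$. Replacing every Jacobian by its value at $\theta$, and using the bound on the total norm of the corrections, gives

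$$
D=\tfrac1\nu J^*\big(u-(s-s^0)\big)+\omega_1,\qquad\|\omega_1\|\le MR^2.
$$

By (7), $s-s^0=JD-e+\omega_2$ with $|\omega_2|\le MR^2$. Solving for $D$,

$$
D-PJ^*u=PJ^*(e-\omega_2)+\nu P\omega_1.
$$

The same replacement applied to the label pass alone gives

$$
E\le\|J^*u\|/\nu+MR^2\le2n\|PJ^*u\|+MR^2.
$$

At termination $|e|\le2\zeta E$. By (6),

$$
\|D-PJ^*u\|\le2n^{3/2}\zeta\,\|PJ^*u\|+3\sqrt n\,MR^2.
$$

Finally, $3\sqrt n\,R^2\le C_1a^2$. ∎

**Lemma 2.** *Suppose that Fit$(z)$ starts at $x_0$, and let $\xi=z-\Psi(x_0)$. If $\|x_0-\theta\|\le a$, $|\xi|\le a$ and $C_2Ma\le1$, then its displacement $D$ satisfies*

$$
\|D-J^+\xi\|\le\delta\,\|J^+\xi\|+C_2Ma^2.
$$

*Its corrections have norm at most $1/M$, and its expected cost is $O((n+\sqrt{n\kappa})\log^2(2n\kappa))$.*

*Proof.* Let $u_j$ be the input to the $j$-th Round and $x_j$ the weights after it, with $u_0=0$. Put

$$
D_j=x_j-x_0,\qquad D_*=J^+\xi,\qquad v_j=PJ^*u_j,\qquad H=PG.
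$$

Using $J^*\xi=GD_*$, we have

$$
v_j=\beta v_{j-1}-H(D_{j-1}-D_*)+\pi_j,\qquad D_j=D_{j-1}+v_j+\omega_j.
$$

Here $\omega_j$ is the error bounded in Lemma 1, and

$$
\pi_j=-PJ^*\big(\Psi(x_{j-1})-\Psi(x_0)-JD_{j-1}\big).
$$

Thus $Z_j=(D_j-D_*,v_j)$ satisfies $Z_j=AZ_{j-1}+W_j$, where

$$
A=\begin{pmatrix}I-H&\beta I\\-H&\beta I\end{pmatrix},\qquad W_j=(\pi_j+\omega_j,\ \pi_j).
$$

*The unperturbed recursion.* By Assumption 2, the eigenvalues $\alpha$ of $H$ lie in $\{0\}\cup[q,1]$. In an orthonormal eigenbasis, $A$ splits into $2\times2$ blocks with trace $1+\beta-\alpha$, determinant $\beta$ and Frobenius norm at most $2$.

For $\alpha\in[q,1]$, the trace lies in $[0,2\sqrt\beta]$, so the spectral radius is $1-\sqrt q$. For $\alpha=0$ it is $1$. By Schur triangularization, the $j$-th power of a block with spectral radius $\varrho\le1$ has norm at most $3j\varrho^{j-1}$ for $j\ge1$. Since $D_*$ lies in the range of $G$,

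$$
\|A^j\|\le3k\quad(0\le j\le k),\qquad \|A^kZ_0\|\le\tfrac\delta2\|D_*\|. \tag{12}
$$

*The perturbations.* Let $F=\frac\delta2\|D_*\|+C_2Ma^2$. We show by induction that $\|Z_j-A^jZ_0\|\le F$ for $j\le k$. Note that $\|D_*\|\le\sqrt\kappa\,a$ and $F\le2\sqrt\kappa\,a$.

If the claim holds for all $l<j$, then for those $l$,

$$
\|Z_l\|\le3k\|D_*\|+F\le5k\sqrt\kappa\,a,\qquad \|D_l\|\le6k\sqrt\kappa\,a.
$$

Put $a'=7k^2\sqrt\kappa\,a$, so that $C_1Ma'\le C_2Ma\le1$. Then $\|x_l-\theta\|\le a'$ and $|z-\Psi(x_l)|\le a+\|D_l\|\le a'/k$. Hence $|u_l|\le a'$ for $l\le j$, and Lemma 1 applies with $a'$ to each of the first $j$ Rounds.

For $l\le j$, (6) and (7) give $\|\pi_l\|\le\sqrt n\,Ma'^2$. Also $\|v_l\|\le2\|Z_{l-1}\|+\|\pi_l\|$. Writing $\delta_1=2n^2\zeta=\delta/(72k^3)$, we obtain

$$
\|W_l\|\le2\|\pi_l\|+\|\omega_l\|\le2\delta_1\big(3k\|D_*\|+F\big)+2C_1Ma'^2.
$$

By (12),

$$
\|Z_j-A^jZ_0\|\le3k^2\max_{l\le j}\|W_l\|\le\tfrac\delta4\|D_*\|+\tfrac12F+294k^6\kappa C_1Ma^2\le F.
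$$

This completes the induction. Taking $j=k$ and using (12) proves the error bound.

The bound on the corrections follows from Lemma 1. The cost bound follows from Lemma 1 and $k=O(\sqrt{1+\kappa/n}\,\log2\kappa)$. ∎

### C.2 Proof of Theorem 1

Note that $\eta\mu=1/(100\chi)$, and put $\varepsilon_m=(1-\eta\mu)^m\Delta_0$. We prove by induction that $\theta^m\in S$ and $f(\theta^m)-f^*\le\varepsilon_m$.

Fix a generation, write $\theta=\theta^m$, and define

$$
p=-J^+r,\qquad g=|Jp|,\qquad \hat g=\max(g,h),\qquad a=1.1\,\eta\sqrt\kappa\,\hat g.
$$

Then $\|p\|\le\sqrt\kappa\,g$ and $g\le|r|\le\rho$. Assumption 3 says that $g^2\ge2\mu(f(\theta)-f^*)$. Applied at $x^0$, these facts give $2\mu\Delta_0\le\rho^2$. Since $h^2\le\mu\varepsilon_m$, we get $\hat g\le\rho$ and $w\le\eta$. From $\eta\kappa M\rho\le1/100$ it follows that

$$
Ma\le0.011,\qquad Ma^2\le\eta\hat g/80. \tag{13}
$$

**Step 1: the teacher.** Write the weights after step 2 of the algorithm as $x'=\theta+w\hat p$. Lemma 2 applies with amplitude $w\rho$, because $C_2Mw\rho=M\eta h\le1$. It gives

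$$
\|\hat p-p\|\le\delta\|p\|+C_2Mw\rho^2\le\frac g{20}+\frac h{100}\le\frac{\hat g}{10}.
$$

In particular $\eta\|\hat p\|\le a$. By (8), for every $i$,

$$
\eta\|y_i-J_i\hat p\|\le\tfrac12\eta Mw\|\hat p\|^2\le\tfrac12Ma^2. \tag{14}
$$

Together with (13), this yields

$$
|y-Jp|\le0.11\,\hat g,\qquad \frac{\eta\hat g}{23}\le\tau\le\frac{\eta\hat g}{18}. \tag{15}
$$

**Step 2: distillation.** We claim that in both branches of step 4, the displacement $v=\theta^{m+1}-\theta$ satisfies

$$
\|v\|\le2a,\qquad |Jv-\eta Jp|\le\eta\hat g/4. \tag{16}
$$

*The Distill branch.* Let $\tilde x=\theta+\eta\hat p$. Initially $\|x'-\tilde x\|\le a$. Suppose $\|x-\tilde x\|\le a$, so that $x$ is within $2a\le1/M$ of $\theta$. For $c=\psi_i(x)-z_i$,

$$
\begin{aligned}
c-J_i(x)(x-\tilde x)={}&\big[\psi_i(x)-\psi_i(\tilde x)-J_i(x)(x-\tilde x)\big]\\
&+\big[\psi_i(\tilde x)-\psi_i(\theta)-\eta J_i\hat p\big]+\eta\big[J_i\hat p-y_i\big].
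\end{aligned}
$$

By (8) and (13)–(15), this vector has norm at most $\frac32Ma^2\le\tau/2$. A non-idle step has $\|c\|>\tau$, so

$$
\|x^+-\tilde x\|^2\le\|x-\tilde x\|^2-\|c\|^2+\tfrac\tau2\|c\|+\tfrac14\|c\|^2\le\|x-\tilde x\|^2-\tfrac14\|c\|^2.
$$

All iterates therefore remain within $a$ of $\tilde x$. This gives $\|v\|\le2a$ and $\|c\|\le2a\le1/M$.

By (9), a far iteration decreases $\|x-\tilde x\|^2$ by at least $\frac34\tau^2$ in expectation. Since $a^2/\tau^2=O(\kappa)$, (10) bounds the expected cost by $O(n+\kappa)$. At termination, (8), (13) and (15) give

$$
|Jv-\eta Jp|\le2Ma^2+2\tau+0.11\,\eta\hat g\le\eta\hat g/4.
$$

*The Fit branch.* Here $z-\Psi(x')=(\eta-w)y$. Both this offset and $x'-\theta$ have norm at most $a$, because $|y|\le\|\hat p\|$. The test in step 4 and (15) give $C_2\kappa M\eta\hat g\le23/600$. Hence $C_2Ma\le1$ and $C_2Ma^2\le0.05\,\eta\hat g$. By Lemma 2,

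$$
v=w\hat p+(\eta-w)J^+y+\omega,\qquad \|\omega\|\le\frac{\eta|y|}{20}+0.05\,\eta\hat g\le0.11\,\eta\hat g.
$$

Thus $\|v\|\le1.22\,\eta\sqrt\kappa\,\hat g\le2a$. Moreover,

$$
Jv-\eta Jp=wJ(\hat p-p)+(\eta-w)JJ^+(y-Jp)+J\omega,
$$

which has norm at most $0.22\,\eta\hat g$. This proves (16).

**Step 3: descent.** Write $\Psi(\theta+v)-\Psi(\theta)=Jv+\omega'$. By (8), $|\omega'|\le2Ma^2$. By (13) and (16), $|Jv+\omega'|\le1.3\,\eta\hat g$. Also

$$
\langle r,Jv\rangle=-\langle Jp,Jv\rangle\le-\eta g^2+\eta g\hat g/4.
$$

Smoothness of the losses now gives

$$
\begin{aligned}
f(\theta^{m+1})&\le f(\theta)+\langle r,Jv\rangle+\rho|\omega'|+\tfrac L2|Jv+\omega'|^2\\
&\le f(\theta)-\eta g^2+\tfrac14\eta\hat g^2+3(L+\kappa M\rho)\eta^2\hat g^2\\
&\le f(\theta)-\eta g^2+\tfrac12\eta\hat g^2.
\end{aligned} \tag{17}
$$

If $g\ge h$, the loss drops by at least $\eta g^2/2\ge\eta\mu(f(\theta)-f^*)$, so the new gap is at most $\varepsilon_{m+1}$.

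If $g<h$, then $f(\theta)-f^*\le h^2/(2\mu)\le\varepsilon_m/2$. By (17), the new gap is at most $(1+\eta\mu)\varepsilon_m/2\le\varepsilon_{m+1}$.

In both cases we also have

$$
\hat g^2\le2\varepsilon_m/\eta. \tag{18}
$$

In the first case this follows from $f(\theta^{m+1})\ge f^*$, which holds because $\theta^{m+1}\in U$. In the second it follows from $h^2\le\mu\varepsilon_m$.

By (16) and (18), generation $l$ moves the weights by at most $2.2\sqrt{2\kappa\eta\varepsilon_l}$. Summing over $l\le m$,

$$
\|\theta^{m+1}-x^0\|\le2.2\sqrt{2\kappa\eta\Delta_0}\cdot200\chi\le70\sqrt{\kappa\chi\Delta_0/\mu}\le R_0.
$$

So $\theta^{m+1}\in S$. This completes the induction and proves (3).

**Step 4: total cost.** By (3), $\lceil100\chi\log(\Delta_0/\varepsilon)\rceil$ generations suffice. Apart from the Distill branch, each consists of at most two calls to Fit and $O(n)$ forward passes. Lemma 2 gives the first term of (4).

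If $M=0$, the Distill branch is never taken. In general, (15) and (18) give

$$
600C_2\kappa M\tau\le48C_2\kappa M\sqrt{\eta\varepsilon_m}.
$$

Since $2\mu\Delta_0\le\rho^2$,

$$
\kappa^2M^2\eta\Delta_0\le\frac{(\eta\kappa M\rho)^2}{2\eta\mu}\le\chi.
$$

The Fit branch is therefore taken whenever $\varepsilon_m/\Delta_0\le(48C_2)^{-2}\chi^{-1}$. As $\log C_2=O(\log2n\kappa)$, at most $O(\chi\log(2n\kappa\chi))$ generations take the Distill branch. Each costs $O(n+\kappa)$ in expectation. The $O(n)$ part is absorbed by the first term of (4), and the rest gives the second term. ∎

## D Proofs for Section 5

**Proof of Theorem 2.** Put $V=ue^{-z}$. Then

$$
f=\tfrac12\big(1-\tfrac18e^{-B^2}\big)^2+\tfrac12V^2,
$$

whose minimum $\frac12(7/8)^2$ is attained only at the origin.

*The assumptions.* On $\{f\le f(x^0)\}$ we have $|B|\le\frac12$ and $|V|\le1$. Since $|V|=|u|e^{u^2/2-B}$, both $u$ and $z$ are bounded there, so the set is compact. The functions are smooth, so Assumption 1 holds after rescaling, for $M$ large enough.

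The gradients $\nabla B=(u,1)$ and $\nabla V=e^{-z}(1,-u)$ are orthogonal, and

$$
\nabla f=\big(1-\tfrac18e^{-B^2}\big)\tfrac14Be^{-B^2}\,\nabla B+V\,\nabla V.
$$

On the sublevel set, $\|\nabla B\|\ge1$ and $\|\nabla V\|\ge e^{-1/2}$. Hence $\|\nabla f\|^2\ge c_0(B^2+V^2)$ for an absolute constant $c_0>0$. Since $f-\min f\le B^2/8+V^2/2$, the PL inequality follows.

*One step.* Suppose $B>0$. The gradient $\nabla\psi_\pm$ is a nonzero multiple of

$$
(1,-u)+\alpha(u,1),\qquad\text{where}\quad \alpha=\pm\tfrac14\,\varphi\,e^{-u^2/2},\quad \varphi=Be^{B-B^2}.
$$

After moving by $s\in\mathbb R$ times this vector, the new value of $B$ is exactly

$$
B^+=B+s\,\alpha(1+u^2)+\tfrac12s^2(1+\alpha u)^2. \tag{19}
$$

Elementary maximization gives

$$
\varphi\le\min(1,1.3B),\qquad |u|e^{-u^2/2}\le0.61,\qquad (1+u^2)e^{-u^2/2}\le1.22.
$$

Thus $|\alpha u|\le0.16$ and $|\alpha|(1+u^2)\le0.31\varphi$. Minimizing (19) over all real $s$,

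$$
B^+\ge B-\frac{(0.31\varphi)^2}{2(0.84)^2}\ge B-\tfrac18\min(1,B^2).
$$

*Iteration.* The right-hand side is increasing in $B>0$. Since $B_0=\frac12$ and

$$
\frac1{t+2}-\frac1{8(t+2)^2}\ge\frac1{t+3},
$$

induction gives $B_t\ge1/(t+2)$ for all $t$. Finally, $1-e^{-v}\ge\frac78v$ for $0\le v\le\frac14$, so

$$
f(x^t)-\min f\ge\frac7{64}\big(1-e^{-B_t^2}\big)\ge\frac{49}{512(t+2)^2}\ge\frac1{11(t+2)^2}.\qquad∎
$$

## E Limitations

- The analysis assumes exact arithmetic and known problem constants. The label weight $w$ is very small, and we have not studied rounding errors or run experiments. Algorithm 1 establishes what targets can achieve and has not been tuned for practice.
- The results concern the training loss on a fixed finite dataset. They do not address generalization or random data augmentation.
- The factor $\chi$ can be large. In that case, methods that are allowed to store gradients may be faster than (4).
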